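# Bandits with Knapsack when only the costs are adversarial

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Bandits with Knapsack (BwK) with a single budget $B$, where the rewards are stochastic with means $\mu_1\ge\dots\ge\mu_K>0$ and an adversary chooses the costs in $[1,\kappa]$. The benchmark is the best fixed action. For large costs we find the exact limit of the optimal competitive ratio. It is $K-\sum_{j<K}\mu_{j+1}/\mu_j$ when $1\ll\kappa\ll B^{1/3}$, and it is $K$, the ratio of a blind guess, when $\kappa\gg B^{1/3}$. For fixed $\kappa$, the worst-case ratio is of order $\min\{K,1+\log\kappa\}$. Among algorithms with sublinear regret for stochastic costs, it is exactly $(\kappa+1)^2/(4\kappa)$, and we attain this value together with $O(\log^2B)$ stochastic regret. Finally, for $\kappa=1+\delta$ with $\delta$ small, the minimax regret is $(1+O(\delta))\delta^2B/16+\tilde O(\sqrt B)$.

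## 1 Introduction

In the Bandits with Knapsack (BwK) problem, a player repeatedly selects one of $K$ actions, collects its reward, and pays its cost out of a budget $B$. Play stops when the budget runs out, so the costs decide how long the game lasts. Rewards and costs often have different origins. The click rate of an advertisement may be stable while its price depends on competing bids. The success rate of a treatment may be stable while the price of its materials follows a market.

Most of the literature models the two quantities in the same way. When both are stochastic, logarithmic regret is achievable (Tran-Thanh et al., 2012; Ding et al., 2013). Rangi, Franceschetti and Tran-Thanh (2018) let both be adversarial, and look for one algorithm that serves both settings. They also allow costs as large as $B^\alpha$, prove a regret lower bound of $\Omega(B^\alpha)$, and ask for a matching algorithm when $\alpha>1/2$. In that discussion they separate the adversary's two powers: lowering a reward, and shortening the game through a cost.

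We ask what the adversary can do with the second power alone. Let the costs lie in $[1,\kappa]$, let the mean rewards be $\mu_1\ge\dots\ge\mu_K$, and define

$$\Gamma(\mu)=K-\sum_{j=1}^{K-1}\frac{\mu_{j+1}}{\mu_j},\qquad \Lambda(z)=\frac{(1+z)^2}{4z}.$$

The quantity $\Gamma(\mu)$ equals $1$ for equal means and never exceeds $1+\log(\mu_1/\mu_K)$.

Our answer has three parts. First, we give two algorithms for adversarial costs. LEVEL.BwK has competitive ratio $\Gamma(\mu)$, which is optimal for every $\mu$ as $\kappa$ grows. PAIR.BwK has ratio $\Lambda(\sqrt\kappa)$, which gives the optimal leading term of the regret as $\kappa\to1$.

Second, we determine the price of serving both settings. If the regret must be sublinear for stochastic costs, the best worst-case ratio for adversarial costs is exactly $\Lambda(\kappa)$.

Third, we show that large costs have a sharp threshold at $\kappa=B^{1/3}$, where the optimal ratio jumps from $\Gamma(\mu)$ to $K$. For equal means the minimax regret is $\Theta(\sqrt{\kappa B})$. Thus regret $O(B^\alpha)$ is impossible for every $0<\alpha<1$, even with constant rewards. Table 1 collects these results.

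| Setting | Upper bound | Lower bound |
|---|---|---|
| Fully adversarial, horizon $T$, null action (Immorlica et al., 2019) | ratio $O(\log T)$ | ratio $\Omega(\log T)$ |
| Fully adversarial, $\kappa=B^\alpha$ (Rangi et al., 2018) | | regret $\Omega(B^\alpha)$ |
| $1\ll\kappa\ll B^{1/3}$ (this work) | ratio $\Gamma(\mu)$ | ratio $\Gamma(\mu)$ |
| $\kappa\gg B^{1/3}$ (this work) | ratio $K$ | ratio $K$ |
| Equal means (this work) | regret $O(\sqrt{\kappa B})$ | regret $\Omega(\sqrt{\kappa B})$ |
| Fixed $\kappa$, sublinear stochastic regret (this work) | ratio $\Lambda(\kappa)$ | ratio $\Lambda(\kappa)$ |
| $\kappa=1+\delta\le2$ (this work) | regret $\delta^2B/16+\tilde O(\sqrt B)$ | regret $\delta^2B/(16\kappa^2)-2$ |

*Table 1. Our ratios are limits as $B\to\infty$. The last two rows are worst cases over $\mu$.*

### 1.1 Related Work

The general BwK model is due to Badanidiyuru et al. (2013). For its adversarial version, Immorlica et al. (2019) and Kesselheim and Singla (2020) obtain ratios logarithmic in the horizon $T$ against the best fixed distribution. Castiglioni et al. (2022) obtain the ratio $T/B$ together with sublinear stochastic regret. Braverman et al. (2025) recover sublinear regret by changing the benchmark. The closest model to ours is that of Fikioris and Tardos (2023), who measure the non-stationarity of rewards and costs by separate parameters. These works have a time horizon and let the player skip a round for free. Our player must pay in every round.

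Theorems 1 and 4 of Rangi et al. (2018) state $O(\sqrt B)$ regret for adversarial rewards and bounded adversarial costs. Our Theorem 3(b) shows that this cannot hold for any fixed $\kappa>1$. Their proofs take the player and the best action to stop within a constant number of rounds of each other. However, actions with costs $1$ and $2$ last about $B$ and $B/2$ rounds. A related impossibility for games with variable stage duration was found by Mannor and Shimkin (2008).

Several of our tools come from elsewhere. The expression $\Gamma$, and the weights that produce it, occur in the online booking problem of Ball and Queyranne (2009). Theorem 3 uses the rising prices of one-way trading (El-Yaniv et al., 2001), as does the lower bound of Immorlica et al. Our bandit subroutine is a version of GREEN-IX (Lykouris et al., 2018), which builds on Allenberg et al. (2006) and Neu (2015). Hiding a small gap under noise shared by all actions follows Gerchinovitz and Lattimore (2016). The function $\Lambda$ is the constant in Kantorovich's inequality.

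## 2 Problem Formulation

There are $K\ge2$ actions. The rewards $r_t(i)\in[0,1]$ are i.i.d. over rounds, with unknown means $\mu(i)\in[\mu_{\min},1]$. The bound $\mu_{\min}\in(0,1/2]$ is known, and $\mu_1\ge\dots\ge\mu_K$ are the sorted means. Before play, an adversary fixes a table of costs $c_t(i)\in[1,\kappa]$, where $\kappa\le B$ is known. Thus the unit of budget is $c_{\min}$, and $\kappa=c_{\max}/c_{\min}$.

At round $t$ the player selects $i_t$ and observes only $r_t(i_t)$ and $c_t(i_t)$. The first cost that cannot be paid ends the game, with no reward for that round. Let $\tau$ be the number of completed rounds, and let $T(i)$ be this number when action $i$ is always selected. The gain of an algorithm $\mathcal A$ and the benchmark are

$$G(\mathcal A)=\mathbf E\sum_{t\le\tau}\mu(i_t),\qquad G^*=\max_i\mu(i)T(i)=\mu(i^*)T(i^*).$$

The gain equals the expected total reward, since completing round $t$ does not depend on $r_t$. The regret is $G^*-G(\mathcal A)$, and the optimal competitive ratio is

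$$\mathrm{CR}(B,\kappa,\mu)=\inf_{\mathcal A}\ \sup_{\text{cost tables}}\frac{G^*}{G(\mathcal A)}.$$

Our algorithms do not know $\mu$. Our lower bounds hold even if $\mu$ is known and the rewards are constant.

In the *stochastic setting*, the cost vectors are also i.i.d., independent of the rewards, with means $\rho(i)$. The benchmark is the largest expected gain of a fixed action. We write $e(i)=\mu(i)/\rho(i)$ for the efficiency, assume that it has a unique maximizer $i^\circ$, and put $\Delta(i)=e(i^\circ)-e(i)$.

The following inequality compares the two stopping times. On every sample path and for every $i$,

$$T(i)\le\kappa+\max_{\theta\in\{1,\kappa\}}\sum_{t\le\tau}\Big(1+\frac{c_t(i_t)-c_t(i)}{\theta}\Big),\tag{1}$$

and $\theta=1$ suffices if $\tau\le T(i)$. To see this, put $A=\sum_{t\le\tau}c_t(i)$. If $\tau\le T(i)$, then $A+T(i)-\tau\le B$. Otherwise $A\le B+\kappa(\tau-T(i))$. In both cases, substitute $B<\kappa+\sum_{t\le\tau}c_t(i_t)$.

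In the analysis, algorithms are continued fictitiously after the game ends. The notation $O(\cdot)$ hides dependence on $K$ and $\mu_{\min}$, and $O_\kappa(\cdot)$ may also depend on an upper bound for $\kappa$. Logarithms are natural.

## 3 BwK with adversarial costs

Both algorithms of this section call a bandit subroutine $\mathcal S(n)$, given in Lemma 8. It receives losses in $[0,1]$. For as long as an action has total loss at most $n$, the largest regret of $\mathcal S(n)$ against that action has expectation $O(\sqrt n)$.

The first algorithm draws a reward level at random. It then tries to survive as long as possible using only the actions at or above that level.

> **Algorithm 1: LEVEL.BwK**
>
> 1. Perform each action $N=\lceil\sqrt{B/\kappa}\rceil$ times. Let $\hat\mu(i)$ be its average reward, raised to $\mu_{\min}$ if smaller.
> 2. Sort the estimates as $\hat\mu_1\ge\hat\mu_2\ge\cdots$. Keep the $k$ actions with $\hat\mu_j\ge\hat\mu_1/(4\kappa)$, and set $\hat\mu_{k+1}=0$.
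> 3. Draw $J\in[k]$ with probabilities proportional to $w_j=1-\hat\mu_{j+1}/\hat\mu_j$.
> 4. Run $\mathcal S(B/\kappa)$ on the first $J$ actions, with losses $c_t(i)/\kappa$.

**Theorem 1.** *Let $\lambda=\min\{\Gamma(\mu),1+\log(4\kappa)\}$. On every cost table, the gain of LEVEL.BwK is at least*

$$\Big(\frac1\lambda-O\big((\kappa/B)^{1/4}\big)\Big)G^*-O(\sqrt{\kappa B}).$$

Every level that includes $i^*$ survives for nearly $T(i^*)$ rounds, and the weighted rewards $w_j\hat\mu_j$ of these levels telescope to $\hat\mu(i^*)$. The proof is in Section 7.1.

When $\kappa$ is close to $1$, it is better to work with (1) directly. The player does not know which $\theta$ will attain the maximum, so the second algorithm learns over pairs $(i,\theta)$. It uses optimistic estimates of the means. Let $N_t(i)$ and $\bar r_t(i)$ be the number of selections and the average reward of $i$ before round $t$. Define $U_t(i)$ as $\bar r_t(i)+\sqrt{2\log B/N_t(i)}$ clipped to $[\mu_{\min},1]$, with $U_t(i)=1$ if $N_t(i)=0$.

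> **Algorithm 2: PAIR.BwK**
>
> Run $\mathcal S(B)$ on the pairs in $[K]\times\{1,\kappa\}$. At round $t$, with sampling distribution $p_t$:
>
> 1. Compute $\bar U_t=\sum_{i,\theta}p_t(i,\theta)U_t(i)$ and the bonuses $b_t(i,\theta)=\theta\big(1-\Lambda(\sqrt\kappa)\,\bar U_t/U_t(i)\big)$.
> 2. Draw $(i_t,\theta_t)\sim p_t$ and perform $i_t$.
> 3. Return the loss $c_t(i_t)-b_t(i_t,\theta_t)$, mapped into $[0,1]$ by a fixed increasing affine function.

**Theorem 2.** *On every cost table, the gain $G$ of PAIR.BwK satisfies*

$$G^*\le\Lambda(\sqrt\kappa)\,G+O_\kappa(\sqrt{B\log B}).$$

The main point is that the mean bonus is nonpositive under every distribution on pairs. The proof is in Section 7.2. We next give lower bounds for both regimes.

**Theorem 3.**

*(a) Fix $M>1$. If the means take $k$ distinct values and $\kappa\ge M^k\mu_1/\mu_K$, then*

$$\mathrm{CR}(B,\kappa,\mu)\ge\frac{M-1}{M+1}\,\Gamma(\mu)-O_M(1/B).$$

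*(b) Let $\kappa>1$, let $\mu_1=1$, and let all other means equal $(\kappa+1)/(2\kappa)$. Every algorithm has regret at least $(1-1/\kappa)^2B/16-2$ on some cost table.*

*Proof.* Let $\nu_1>\dots>\nu_k$ be the distinct means, and put $1/\nu_0=0$. Then $\Gamma(\mu)=\sum_{j=1}^k(1-\nu_j/\nu_{j-1})$. Take numbers

$$\nu_1/\kappa\le e_0<e_1<\dots<e_k\le\nu_k.$$

Stage $j$ lasts $\lfloor Be_j(1/\nu_j-1/\nu_{j-1})\rfloor$ rounds, during which each action $i$ costs $\mu(i)/e_j$. Table $j$ consists of stages $1,\dots,j$, followed by the costs $\mu(i)/e_0$ forever. All these costs lie in $[1,\kappa]$.

An action with mean $\nu_j$ pays at most $B$ over the first $j$ stages. Hence, on table $j$,

$$G_j^*\ge B\nu_j\sum_{l=1}^je_l\Big(\frac1{\nu_l}-\frac1{\nu_{l-1}}\Big)-j.\tag{2}$$

Let $Bx_l$ be the algorithm's expected payment in stage $l$. It is the same on all tables $j\ge l$, and $\sum_lx_l\le1$. A unit of budget spent in stage $l$ earns $e_l$, whichever action is used. So the gain on table $j$ satisfies

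$$G_j\le B\sum_{l=1}^jx_le_l+Be_0\Big(1-\sum_{l=1}^jx_l\Big).\tag{3}$$

For (a), take $e_j=\nu_kM^{j-k}$. Keeping only the term $l=j$ in (2), and summing geometric series in (3), we get

$$\sum_j\frac{G_j^*}{Be_j}\ge\Gamma(\mu)-O_M(1/B),\qquad\sum_j\frac{G_j}{Be_j}\le\frac M{M-1}+\frac1{M-1}.$$

Some table therefore has the stated ratio.

For (b), take $e_0=1/\kappa$, $e_2=\nu_2$ and $e_1=(e_0+e_2)/2$. By (3), $G_1+G_2\le2Be_1$. By (2),

$$G_1^*+G_2^*\ge2Be_1+B(1-\nu_2)(e_2-e_1)-3=2Be_1+\frac{(1-1/\kappa)^2B}{8}-3.$$

One of the two tables carries at least half of the difference. ∎

For $\kappa\ge4$, apply (a) with $M=2$, $k=\min\{K,\lfloor\log_4\kappa\rfloor\}$ and $\nu_j=2^{1-j}$, taking $\mu_{\min}$ small enough. The limiting ratio is at least $(k+1)/6$. With Theorem 1, the worst case over positive means is therefore within absolute constants of $\min\{K,1+\log\kappa\}$.

For $\kappa=1+\delta\le2$, we have

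$$1-\frac1{\Lambda(\sqrt\kappa)}=\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^2\le\frac{\delta^2}{16}.$$

Since $G^*\le B$, the minimax regret lies between $\delta^2B/(16\kappa^2)-2$ and $\delta^2B/16+O(\sqrt{B\log B})$. Regret $\tilde O(\sqrt B)$ is thus possible exactly when $\delta=\tilde O(B^{-1/4})$.

## 4 One algorithm for both stochastic and adversarial costs

The algorithms above need not settle on the most efficient action when the costs are stochastic. To achieve this, we learn from the cost per unit of mean reward, $c_t(i)/\mu(i)$. This quantity is linear in the cost, and its mean in the stochastic setting is $1/e(i)$. Throughout this section, $\kappa$ is fixed.

> **Algorithm 3: INV.BwK**, with an integer parameter $1\le Q\le\sqrt B$
>
> 1. Divide the first $\lfloor B\rfloor$ rounds into $Q$ consecutive blocks of length at most $\lceil B/Q\rceil$.
> 2. In each block, run a fresh copy of Tsallis-INF (Zimmert and Seldin, 2021) with losses $\ell_t(i)=\mu_{\min}c_t(i)/(\kappa U_t(i))$. The estimates $U_t$ are never reset.

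**Theorem 4.** *On every cost table, the gain $G$ of INV.BwK satisfies*

$$G^*\le\Lambda(\kappa)\,G+O_\kappa(B/\sqrt Q).$$

*In the stochastic setting its regret is $O_\kappa\big(Q\sum_{i\ne i^\circ}\log(B)/\Delta(i)\big)$.*

The restarts control the fluctuations of the regret, which matter because of the maximum in (1). The proof is in Section 7.3.

Since $G^*\ge\mu_{\min}\lfloor B/\kappa\rfloor$, any choice $Q\to\infty$ gives a limiting ratio of at most $\Lambda(\kappa)$. For example, $Q=\lceil\log B\rceil$ does so with $O(\log^2B)$ stochastic regret. The next theorem shows that a much weaker stochastic requirement already forces this ratio.

**Theorem 5.** *Fix $\kappa>1$ and the means of Theorem 3(b). Suppose that an algorithm has regret $o(B)$ on every stochastic instance with these means. Then its ratio on some cost table is at least $\Lambda(\kappa)-o(1)$.*

*Proof.* Put $m=(\kappa+1)/(2\kappa)$ and fix $\epsilon>0$ with $m(1+\epsilon)\le1$. Let action $1$, of mean $1$, always cost $\kappa$. Let every other action always cost $m\kappa(1+\epsilon)$. This is a stochastic instance with $i^\circ=1$. If $N$ counts the completed selections of other actions, the gain is at most $B/\kappa-\epsilon m\mathbf EN$. Hence $\mathbf EN=o(B)$.

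Now lower the cost of action $2$ to $1$ after round $n=\lfloor B/\kappa\rfloor$. The first $n$ rounds are unaffected, and they leave the player at most $\kappa(N+1)$ units of budget. The gain is therefore at most $B/\kappa+o(B)$. Action $2$ earns at least

$$m\Big(\frac B\kappa+B\big(1-m(1+\epsilon)\big)\Big)-2.$$

The limit inferior of the ratio is at least $m(1+\kappa-\kappa m(1+\epsilon))$, which tends to $\Lambda(\kappa)$ as $\epsilon\to0$. ∎

For large $\kappa$, serving both settings thus raises the worst-case ratio from at most $1+\log(4\kappa)$ to about $\kappa/4$. For $\kappa=1+\delta$ with $\delta$ small, it raises the ratio from about $1+\delta^2/16$ to about $1+\delta^2/4$.

## 5 BwK with large costs

We now let $\kappa$ grow with $B$. A game made of expensive rounds yields a gain of order $B/\kappa$. During such a game, learning which action is cheapest wastes a budget of order $\sqrt{\kappa B}$. If the costs then fall to $1$, that waste is worth order $\sqrt{\kappa B}$ rounds. The two quantities meet at $\kappa=B^{1/3}$.

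**Theorem 6.** *Fix $K$ and $\mu$, and let $B\to\infty$ and $\kappa\to\infty$ with $\kappa\le B$. Then*

$$\mathrm{CR}(B,\kappa,\mu)\longrightarrow\begin{cases}\Gamma(\mu)&\text{if }\kappa/B^{1/3}\to0,\\ K&\text{if }\kappa/B^{1/3}\to\infty.\end{cases}$$

*In the second case, a player who sees all the costs after each round still has ratio at least $K/(1+\log K)-o(1)$.*

*Proof.* In the first case, $\sqrt{\kappa B}/G^*=O(\sqrt{\kappa^3/B})\to0$, so Theorem 1 gives the upper bound. Theorem 3(a), with $M$ arbitrarily large, gives the lower bound.

In the second case, committing to a uniformly random action gives ratio at most $K$. For the lower bounds we may replace $\kappa$ by $\min\{\kappa,\sqrt B\}$, since this only restricts the adversary.

*The cost table.* The following construction is valid whenever $4\le\kappa\le B/4$. Put $n=\lfloor B/(2\kappa)\rfloor$ and fix $\gamma\in(0,1/10]$. Draw an array $\ell\in[0,1]^{n\times K}$ from a distribution specified below, and let $j$ minimize $\sum_t\ell_t(j)$. Set

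$$V=\gamma\mu_{\min}\kappa\sqrt n/2,\qquad m=\lfloor V/\mu(j)\rfloor\le\gamma\kappa\sqrt n/2\le B/4.$$

The table has three phases.

1. In rounds $t\le n$, action $i$ costs $\kappa(1+\ell_t(i))/2$. Let $C\le B/2$ be the total cost of $j$ in these rounds.
2. Put $H=B-C-m\ge\kappa$. For $\lceil H/\kappa\rceil$ rounds, every action costs $H/\lceil H/\kappa\rceil\in[\kappa/2,\kappa]$.
3. For $m$ rounds, action $j$ costs $1$ and the others cost $\kappa$.

All later costs equal $\kappa$. Action $j$ completes all three phases, so $G^*\ge V-1$.

Let $p$ be the probability of the event

$$F=\Big\{\sum_{t\le n}\big(\ell_t(i_t)-\ell_t(j)\big)<\gamma\sqrt n\Big\}.$$

Outside $F$, the player pays at least $m$ more than action $j$ in the first phase, and so completes no round of the third. Selections of cost at least $\kappa/2$ earn at most $2B/\kappa$ in total, and selections of cost $1$ earn at most $V$. The gain averaged over $\ell$ is thus at most $pV+2B/\kappa$. Since $B/(\kappa V)\to0$, some table has

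$$G(\mathcal A)/G^*\le p+o(1).$$

It remains to bound $p$.

*Bandit feedback.* Draw $j$ uniformly. Draw $X_1,\dots,X_n$ independently with density $f(x)=\cos^2(\pi x/2)$ on $[-1,1]$, and put

$$\ell_t(i)=\frac12+\frac{X_t}4-\frac{2\gamma}{\sqrt n}\mathbf 1(i=j).$$

Then $F$ says that $j$ is selected in more than $n/2$ of the first $n$ rounds. Let $P_j$ be the law of the history of these rounds given $j$, and let $P_0$ be its law when the last term is omitted.

Selecting $j$ shifts the observed value of $X_t$ by $d=8\gamma/\sqrt n$. We have

$$\int\Big(\sqrt{f(x+d)}-\sqrt{f(x)}\Big)^2dx\le d^2\int\big((\sqrt f)'\big)^2dx=\frac{\pi^2d^2}4.$$

Given any history, the next observation therefore has Hellinger affinity at least $1-\pi^2d^2/8$ between the two laws. Integrating backwards over the rounds, the affinity $a$ of $P_j$ and $P_0$ is at least $(1-\pi^2d^2/8)^n\ge1-8\pi^2\gamma^2$. Their total variation distance is at most $\sqrt{2(1-a)}\le4\pi\gamma$.

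At most one action is selected more than $n/2$ times, so the $P_0$-probabilities of these $K$ events sum to at most $1$. Hence

$$p\le1/K+4\pi\gamma.\tag{4}$$

Letting $\gamma\to0$ proves that the ratio tends to $K$.

*Full feedback.* Let the entries of $\ell$ be independent fair bits. The totals of the actions are independent $\mathrm{Bin}(n,1/2)$ variables, and the player's total is also $\mathrm{Bin}(n,1/2)$. Choose $z$ with $\Phi(z)=(\log K)/K$, where $\Phi$ is the standard normal distribution function.

On $F$, either every action's total exceeds $n/2+z\sqrt n/2$, or the player's total is below $n/2+(z+2\gamma)\sqrt n/2$. By the central limit theorem,

$$p\le(1-\Phi(z))^K+\Phi(z+2\gamma)+o(1)\le\frac1K+\Phi(z+2\gamma)+o(1).$$

Letting $\gamma\to0$ completes the proof. ∎

With equal means, the ratio jumps from $1$ to $K$. In this case we can also determine the order of the regret.

**Theorem 7.** *Suppose that all means are equal and $4\le\kappa\le B/4$. As $B\to\infty$, the minimax regret is $\Theta(\sqrt{\kappa B})$.*

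*Proof.* Run $\mathcal S(B/\kappa)$ on all actions with losses $c_t(i)/\kappa$. By (1) and Lemma 8, $\mathbf E(T(i^*)-\tau)_+=O(\sqrt{\kappa B})$.

For the lower bound, use the bandit construction above with $\gamma=1/80$. Action $j$ is cheapest in every round, so $\tau\le T(j)$. Outside $F$ we have $\tau\le T(j)-m$, and by (4) this has probability at least $1/3$. The regret on some table is at least $\mu(j)m/3\ge(V-1)/3=\Omega(\sqrt{\kappa B})$. ∎

For $\kappa=B^\alpha$ with $0<\alpha<1$, this rate is $B^{(1+\alpha)/2}$. Constant rewards are available to a fully adversarial opponent, so the lower bound also applies to the model of Rangi et al. (2018). It strengthens their $\Omega(B^\alpha)$ bound and answers their question in the negative.

## 6 Conclusion

When the adversary controls only the costs and these are large, the optimal ratio is $\Gamma(\mu)$ below $\kappa=B^{1/3}$ and $K$ above it. When the costs are bounded, requiring sublinear stochastic regret raises the worst-case ratio to exactly $\Lambda(\kappa)$.

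Three questions remain open. For fixed $\kappa$ and unrestricted algorithms, we know the worst-case ratio only up to a constant factor, apart from its expansion near $\kappa=1$. We have not determined the ratio when $\kappa/B^{1/3}$ tends to a positive constant. Under full feedback, a factor $1+\log K$ separates our bounds above the threshold.

## 7 Appendix

### 7.1 Proof of Theorem 1

We first specify the subroutine $\mathcal S(n)$, for $n\ge1$ and $k\le2K$ actions. Put $\eta=1/(2k\sqrt n)$. At round $t$, let $q_t(j)\propto\exp(-\eta\hat L_{t-1}(j))$, and let $p_t$ be $q_t$ conditioned on $\{j:q_t(j)\ge\eta\}$. Draw $i_t\sim p_t$ and set

$$\hat\ell_t(j)=\frac{\ell_t(j)\mathbf 1(i_t=j)}{p_t(j)+\eta},\qquad\hat L_t(j)=\sum_{s\le t}\hat\ell_s(j).$$

**Lemma 8.** *Let each loss vector $\ell_t\in[0,1]^k$ be determined before $i_t$ is drawn, and put $L_t(i)=\sum_{s\le t}\ell_s(i)$. For each $i$, the nonnegative variable*

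$$D=\sup\Big\{\sum_{s\le t}\ell_s(i_s)-L_t(i):\ t\ge0,\ L_t(i)\le n\Big\}$$

*satisfies $\mathbf ED=O(\sqrt n)$.*

*Proof.* If $j$ is selected at round $s$, then $q_s(j)\ge\eta$. This gives $\hat L_{s-1}(j)\le\hat L_{s-1}(i)+\log(1/\eta)/\eta$. Also $\hat\ell_s(j)\le1/\eta$. Considering the last selection of each action, we obtain

$$\sum_j\hat L_t(j)\le k\hat L_t(i)+\frac{k(1+\log(1/\eta))}{\eta}.$$

Since $q_s(j)\hat\ell_s(j)\le1$, the standard inequality for exponential weights with nonnegative losses gives

$$\sum_{s\le t}\langle q_s,\hat\ell_s\rangle\le\hat L_t(i)+\frac{\log k}\eta+\frac\eta2\sum_j\hat L_t(j).$$

Moreover, $\ell_s(i_s)=\sum_j(p_s(j)+\eta)\hat\ell_s(j)$ and $p_s\le q_s/(1-k\eta)\le(1+2k\eta)q_s$. Combining these facts,

$$\sum_{s\le t}\ell_s(i_s)\le(1+4k\eta)\hat L_t(i)+\frac{2\log k}\eta+2k\big(1+\log(1/\eta)\big).$$

Next apply $z/(1+z)\le\log(1+z)$ with $z=\eta\ell_t(i)/p_t(i)$. It shows that the conditional mean of $\exp(\eta\hat\ell_t(i))$ is at most $1+\eta\ell_t(i)$. This is also true when $p_t(i)=0$. Hence $\exp(\eta(\hat L_t(i)-L_t(i)))$ is a supermartingale.

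By Ville's inequality, $Z=\sup_t(\hat L_t(i)-L_t(i))$ has mean at most $1/\eta$. Finally,

$$D\le4k\eta n+3Z+\frac{2\log k}\eta+2k\big(1+\log(1/\eta)\big),$$

and each term has mean $O(\sqrt n)$. ∎

*Proof of Theorem 1.* Let $\varepsilon=\max_i|\hat\mu(i)-\mu(i)|$, so that $\mathbf E\varepsilon=O(N^{-1/2})$. Condition on the first $KN$ rounds, and suppose for now that $\varepsilon\le\mu_{\min}/3$.

We have $\mu(i^*)B\ge G^*\ge\mu_1B/(2\kappa)$. Therefore

$$\hat\mu(i^*)\ge\tfrac23\mu(i^*)\ge\frac{\mu_1}{3\kappa}\ge\frac{\hat\mu_1}{4\kappa}.$$

So $i^*$ is kept, with some rank $l\le k$.

Put $W=\sum_{j\le k}w_j\ge1$. The inequality $1-x\le\log(1/x)$ gives $W\le1+\log(4\kappa)$. Also, $W$ is at most the value of $\Gamma$ at the full vector of estimates. As $\Gamma$ is Lipschitz on $[\mu_{\min},1]^K$, we get $W\le\lambda+O(\varepsilon)$.

Suppose that $J=j\ge l$. Inequality (1) and Lemma 8 give

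$$(T(i^*)-\tau)_+\le\kappa(1+KN+D),$$

and the right side has conditional mean $O(\sqrt{\kappa B})$. Every action used after the exploration has mean at least $\hat\mu_j-\varepsilon$. The conditional gain is thus at least $(\hat\mu_j-\varepsilon)T(i^*)-O(\sqrt{\kappa B})$.

Since $\sum_{j=l}^kw_j\hat\mu_j=\hat\mu(i^*)$, averaging over $J$ gives a conditional gain of at least

$$\Big(\frac{\hat\mu(i^*)}W-\varepsilon\Big)T(i^*)-O(\sqrt{\kappa B})\ge\Big(\frac1\lambda-O(\varepsilon)\Big)G^*-O(\sqrt{\kappa B}).$$

If $\varepsilon>\mu_{\min}/3$, the last expression is nonpositive for a suitable constant, so it is still a lower bound. Taking expectations proves the theorem. ∎

### 7.2 Proof of Theorem 2

By Hoeffding's inequality and a union bound, there is an event $\mathcal E$ of probability $1-O(B^{-3})$ on which, for all $i$ and $t\le B$,

$$0\le U_t(i)-\mu(i)\le\sqrt{\frac{8\log B}{\max\{1,N_t(i)\}}}.\tag{5}$$

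Summing over the selections of each action shows that, on $\mathcal E$,

$$\sum_{t\le B}\big(U_t(i_t)-\mu(i_t)\big)=O(\sqrt{B\log B}).\tag{6}$$

The complement of $\mathcal E$ contributes $O_\kappa(1)$ to every expectation below.

Write $s=\sqrt\kappa$, let $(i,\theta)\sim p_t$, and put $y=\mathbf E_{p_t}\sqrt\theta$. Since $\theta=(1+s)\sqrt\theta-s$ on $\{1,\kappa\}$,

$$\mathbf E_{p_t}\theta=(1+s)y-s\le\Lambda(s)y^2\le\Lambda(s)\,\bar U_t\,\mathbf E_{p_t}\frac{\theta}{U_t(i)}.$$

The first inequality is AM–GM and the second is Cauchy–Schwarz. Thus $b_t(i_t,\theta_t)$ has nonpositive conditional mean. It is also bounded, so by Doob's inequality the maximum of its partial sums over $t\le B$ has mean $O_\kappa(\sqrt B)$.

Combine this with Lemma 8 for the pairs $(i^*,1)$ and $(i^*,\kappa)$. We obtain a variable $Z\ge0$ with $\mathbf EZ=O_\kappa(\sqrt B)$ such that, for both values of $\theta$,

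$$\sum_{t\le\tau}\big(c_t(i_t)-c_t(i^*)+b_t(i^*,\theta)\big)\le Z.$$

On $\mathcal E$ we have $b_t(i^*,\theta)\ge\theta(1-\Lambda(s)\bar U_t/\mu(i^*))$. Dividing by $\theta$ and applying (1) gives

$$G^*\le\Lambda(s)\sum_{t\le\tau}\bar U_t+Z+\kappa.$$

The differences $\bar U_t-U_t(i_t)$ are bounded martingale increments. Doob's inequality and (6) now give $\mathbf E\sum_{t\le\tau}\bar U_t\le G+O(\sqrt{B\log B})$, which completes the proof. ∎

### 7.3 Proof of Theorem 4

We use Theorem 1 of Zimmert and Seldin (2021). Consider $n$ rounds of losses in $[0,1]$, chosen by a possibly randomized and adaptive adversary. Let $n_i$ count the selections of $i$, and put $\bar R=\max_i\mathbf E\sum_t(\ell_t(i_t)-\ell_t(i))$. Tsallis-INF has two guarantees.

- In all cases, $\bar R=O(\sqrt{Kn})$.
- Suppose that $\bar R\ge\sum_id_i\mathbf En_i-C$, where $C\ge0$ and $d\in[0,1]^K$ has exactly one zero entry. Then $\bar R=O\big(C+\sum_{d_i>0}\log(n+1)/d_i\big)$.

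*Adversarial costs.* The realized regret against $i^*$ in one block has absolute value at most $\lceil B/Q\rceil$. Given the earlier blocks, its mean is at most $O(\sqrt{B/Q})$. Apply Doob's inequality to the centered block regrets, and bound a final incomplete block by its length. Then

$$Z=\max_{0\le t\le B}\sum_{s\le t}\big(\ell_s(i_s)-\ell_s(i^*)\big)$$

satisfies $\mathbf EZ=O(\sqrt{QB}+B/\sqrt Q)=O(B/\sqrt Q)$.

Put $m_t=\mu(i^*)/\mu(i_t)$. On $\mathcal E$, the definition of $\ell_t$ together with (5) and (6) gives

$$\sum_{t\le\tau}c_t(i^*)\ge\sum_{t\le\tau}m_tc_t(i_t)-O_\kappa(Z+\sqrt{B\log B}).$$

Let $\theta$ attain the maximum in (1) for $i=i^*$, and put $z_t=c_t(i_t)/\theta\in[1/\kappa,\kappa]$. Multiplying (1) by $\mu(i^*)$ yields

$$G^*\le\sum_{t\le\tau}\mu(i_t)\,m_t(1+z_t-z_tm_t)+O_\kappa(Z+\sqrt{B\log B}).$$

For every real $m$ and every $z\in[1/\kappa,\kappa]$, we have $m(1+z-zm)\le\Lambda(z)\le\Lambda(\kappa)$. Taking expectations proves the first claim.

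*Stochastic costs.* Define

$$d_i=\frac{\mu_{\min}}{2\kappa}\Big(\frac1{e(i)}-\frac1{e(i^\circ)}\Big)\in[0,1],\qquad H=\sum_{i\ne i^\circ}\frac{\log B}{d_i}.$$

Each $d_i$ is within constant factors of $\Delta(i)$.

Given the past and $i_t=i$, the mean of $\ell_t(i_t)-\ell_t(i^\circ)$ is zero if $i=i^\circ$. Otherwise, whenever (5) holds at round $t$, it is at least

$$2d_i-a\sqrt{\log B/\max\{1,N_t(i)\}}$$

for a constant $a$. Since $\sum_{N\ge1}(a\sqrt{\log B/N}-d_i)_+=O(\log(B)/d_i)$, each block satisfies $\bar R\ge\sum_id_i\mathbf En_i-O(H)$. Here the earlier blocks count as part of the adversary's randomness. The second guarantee gives $\bar R=O(H)$, and hence $\sum_id_i\mathbf En_i=O(H)$ in each block. Summing over the blocks,

$$\mathbf E\sum_{t\le B}\Delta(i_t)=O_\kappa(QH).$$

For any strategy, $\tau+1$ is a bounded stopping time, and the costs of the first $\tau+1$ selections sum to a value in $(B,B+\kappa]$. Optional stopping and the identity $\mu(i)=\rho(i)(e(i^\circ)-\Delta(i))$ show that its gain is

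$$e(i^\circ)B-\mathbf E\sum_{t\le\tau}\rho(i_t)\Delta(i_t)+O_\kappa(1).$$

Every fixed action therefore gains at most $e(i^\circ)B+O_\kappa(1)$, while INV.BwK gains at least $e(i^\circ)B-O_\kappa(QH)$. ∎
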